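\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator*{\avg}{avg}

\title{Estimating properties of a quantum state from subexponentially many copies by adaptive operator shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of $\Tr[O\rho]$ by single-qubit measurements, where $O$ is a known $n$-qubit observable and $\rho$ is an arbitrary unknown state. Importance sampling of Pauli terms and local classical shadows need exponentially many copies in the worst case, even for a rank-one projector at constant accuracy. We show that adaptive single-qubit measurements reach additive error $\epsilon$ with $2^{o(n)}$ copies whenever $\|O\|_F/\epsilon\le 2^{o(n)}$. In particular, the fidelity with every pure state can be estimated to inverse-polynomial error from $\exp(\mathcal O(n\sqrt{\log\log n/\log n}))$ copies. The best previous bound we know of is $\mathcal O(2^{0.7716n}/\epsilon^2)$. We also show that a number of copies polynomial in $n$ and $1/\epsilon$ cannot suffice.
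\end{abstract}

\section{Introduction}

An experiment that can apply arbitrary circuits estimates $\Tr[O\rho]$ by measuring in the eigenbasis of $O$. If it can only measure single qubits, the observable must first be decomposed into measurable pieces. Guo, Pan and Rebentrost \cite{GPR} use the Pauli decomposition $O=\sum_ih_iP_i$ and sample a term with probability proportional to $|h_i|$. Their main theorem states that this \emph{operator shadow} reaches error $\epsilon$ with $\mathcal O(\|h\|_1^2/\epsilon^2)$ copies. For a projector onto a pure state, $\|h\|_1^2$ can be of order $2^n$, which is also the worst case of direct fidelity estimation \cite{FL,dSLP}.

Later work lowered the base of this exponential by analyzing Pauli classical shadows \cite{HKP} more closely. Acharya \emph{et al.} obtained $o(2^{0.9675n})/\epsilon^2$ copies for every target state \cite{ADLY}, and the bound $\mathcal O(2^{0.7716n}/\epsilon^2)$ is reported in Ref.~\cite{Senge}. Much more is known about certification, where one only tests whether the fidelity is close to one. Polynomially many single-qubit measurements certify almost all pure states \cite{HPS}. Gupta, He and O'Donnell extended this to all pure states using adaptivity \cite{GHO}, with acceptance guaranteed for infidelity $\mathcal O(1/n)$. More tolerant tests are known for almost all targets \cite{CLSW,CLS}. These tests do not estimate the fidelity with a general target.

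In this paper, we remove the exponential. Theorem~\ref{thm:main} estimates $\Tr[O\rho]$, for every $O$ and $\rho$, from
\[
\mathcal O\left(\min\left\{\frac{\|h\|_1^2}{\epsilon^2},\ \exp\left(Cn\sqrt{\frac{\ln\ln s}{\ln s}}\right)\right\}\right)
\quad\text{copies, where}\quad s=\frac{n}{\ln(2+\|O\|_F/\epsilon)}\ge16 .
\]
The method uses no entangling gates and no quantum memory. Unlike Pauli sampling, it measures along arbitrary axes and chooses them from earlier outcomes on the same copy. Both features are necessary for a subexponential bound, as we explain in Section~\ref{sec:compare}.

The idea is to expand a rank-one operator over pairs $(x,y)$ of outcome strings on a block of qubits. Pairs that agree in most positions are cheap to measure. We therefore sample closely coupled pairs and extrapolate to independent ones. A close coupling exists if both outcome distributions are nearly unbiased. We arrange this by forecasting the Bloch vectors of the unmeasured qubits, and we show that the forecast errors telescope when the qubits are taken in random order.

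Several ingredients are borrowed. Measuring along an axis orthogonal to two Bloch vectors is taken from Ref.~\cite[Lemma 6]{GHO}, and is related to the protocol of Walgate \emph{et al.} \cite{WSHV}. The coupling combines the Rosenblatt transform \cite{Ros} with the standard noise operator \cite{OD}. Extrapolation in a noise rate is familiar from population recovery \cite{MS}, and our polynomial is of the type used in Ref.~\cite{KLS}. The forecasting lemma uses online-to-batch conversion \cite{CCG} and is inspired by correlation rounding \cite{RT,BH}.

\section{Preliminaries}

We write $\|\cdot\|_\infty$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for length in $\mathbb R^3$. Measuring a qubit \emph{along} a unit vector $v$ means measuring $v_1X+v_2Y+v_3Z$. The outcome is $\pm1$ with mean $v\cdot r$, where $r$ is the Bloch vector of the qubit. For any $n$-qubit operator $M=\sum_ih_iP_i$, the Cauchy--Schwarz inequality gives
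\begin{equation}\label{eq:l1}
\|h\|_1\le2^n\|h\|_2=2^{n/2}\|M\|_F .
\end{equation}

We use the Azuma--Hoeffding inequalities in the following form \cite{Hoe,Azu}. Let $Y_1,\dots,Y_m\in[-A,A]$ be adapted to a filtration. The probability that their average exceeds the average of their conditional means by more than $\eta$ is at most
\begin{equation}\label{eq:azuma}
\exp\bigl(-m\eta^2/(8A^2)\bigr).
\end{equation}
The same bound holds for the average of at least $m$ draws without replacement from a list of numbers in $[-A,A]$, compared with the average of the list.

Throughout, $K\ge K_0$ is an integer, where $K_0$ is a sufficiently large absolute constant. The next lemma extrapolates from values of $t$ near $1$ to $t=0$. Its proof is in Appendix~\ref{app:extra}.

\begin{lemma}[Extrapolation]\label{lem:extra}
For every integer $L\ge1$ there are finitely many $t_l\in[1-1/K,1]$ and $c_l\in\mathbb R$ such that
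\[
\sum_lc_l=1,\qquad \sum_l|c_l|\le e^{2K^2L},\qquad \Bigl|\sum_lc_lt_l^k\Bigr|\le e^{-L}\quad\text{for all integers }k\ge1 .
\]
\end{lemma}

\section{Adaptive operator shadow}

We first replace $\|h\|_1$ by a cost that allows all adaptive single-qubit measurements. Operators need not be Hermitian.

\begin{defn}[Sampling cost]
A local estimator measures the qubits of one copy of $\rho$, one at a time, and outputs a complex number $\hat o$. The next qubit and its axis may depend on earlier outcomes and on private randomness. The cost $\Gamma(M)$ is the infimum of $\sup|\hat o|$ over local estimators with $\E[\hat o]=\Tr[M\rho]$ for all $\rho$.
\end{defn}

\begin{lemma}[Sampling rules]\label{lem:rules}
\emph{(a)} $\Gamma(\sum_kc_kM_k)\le\sum_k|c_k|\Gamma(M_k)$.
\emph{(b)} $\Gamma(\sum_ih_iP_i)\le\|h\|_1$.
\emph{(c)} For any orthonormal basis $|+\rangle,|-\rangle$ of one qubit,
\[
\Gamma\Bigl(\sum_{x,y\in\{\pm\}}\kb xy\otimes M_{xy}\Bigr)\le\max\{\Gamma(M_{++}),\Gamma(M_{--})\}+\Gamma(M_{+-})+\Gamma(M_{-+}).
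\]
\end{lemma}
\begin{proof}
For (a), sample $k$ with probability $\pi_k\propto|c_k|\Gamma(M_k)$, run an estimator for $M_k$, and multiply its output by $c_k/\pi_k$. A Pauli string has cost at most $1$, so (b) follows. This is the method of Ref.~\cite{GPR}.

For the two diagonal terms in (c), measure the qubit in the given basis and run the estimator for $M_{xx}$ on outcome $x$. The same argument in an eigenbasis gives $\Gamma(H\otimes M)\le\|H\|_\infty\Gamma(M)$ for a Hermitian single-qubit $H$. For $x\ne y$ we have $\kb xy=H_1+iH_2$ with Hermitian $H_1,H_2$ of norm $1/2$. Now apply (a).
\end{proof}

The two diagonal terms in (c) share one cost, so we want matrices with little weight off the diagonal of each qubit. Let $\mu,\nu$ be distributions on $\{\pm1\}^m$. Write $\mu_i=\mu(\,\cdot\mid x_{<i})$ and $\nu_i=\nu(\,\cdot\mid y_{<i})$ for the conditional laws of the $i$-th bit, taken to be uniform after a prefix of probability zero. Let $\alpha_i$ and $\tilde\alpha_i$ be their means.

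\begin{lemma}[Coupling]\label{lem:couple}
There are entrywise nonnegative matrices $W_t$, $t\in[0,1]$, with the following properties.

\emph{(a)} $\|W_t\|_\infty\le1$, and the numbers of Lemma~\ref{lem:extra} satisfy $\|\sum_lc_lW_{t_l}-\sqrt\mu\sqrt\nu^{\,T}\|_\infty\le e^{-L}$. Here $\sqrt\mu$ is the column vector with entries $\sqrt{\mu(x)}$.

\emph{(b)} $W_t(x,y)=\prod_{i=1}^m\tau_i(x_i,y_i)$, where the $2\times2$ matrix $\tau_i$ depends only on $t,x_{<i},y_{<i}$, has entries in $[0,1]$, and satisfies
\[
\tau_i(+,-)+\tau_i(-,+)\le4(1-t+|\alpha_i|+|\tilde\alpha_i|).
\]
\end{lemma}
\begin{proof}
Let $u$ be uniform on $[0,1]^m$. Obtain $u'$ by independently keeping each coordinate with probability $t$ and resampling it otherwise. Define $x(u)$ recursively by setting $x_i=+1$ exactly when $u_i\le\mu_i(+)$. Define $y(u')$ from $\nu$ in the same way. These strings have laws $\mu$ and $\nu$. Let $\pi$ be their joint law, and set $W_t(x,y)=\pi(x,y)/\sqrt{\mu(x)\nu(y)}$, with $0/0=0$.

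Let $F$ map the basis vector indexed by $x$ to the function $\mathbf 1[x(u)=x]/\sqrt{\mu(x)}$ in $L^2([0,1]^m)$, or to zero if $\mu(x)=0$. The nonzero images are orthonormal, so $F$ is a contraction. Define $\tilde F$ from $\nu$ likewise. If $\Pi$ is the projector onto constants in $L^2([0,1])$, then
\[
W_t=F^\dagger\bigl(\Pi+t(I-\Pi)\bigr)^{\otimes m}\tilde F=F^\dagger\Bigl(\sum_{k=0}^mt^k\Pi_k\Bigr)\tilde F ,
\]
where the $\Pi_k$ are mutually orthogonal projectors and $\Pi_0=\Pi^{\otimes m}$. Since $F^\dagger\Pi_0\tilde F=\sqrt\mu\sqrt\nu^{\,T}$, part (a) follows.

The pairs $(u_i,u_i')$ are independent. Hence $\pi(x,y)=\prod_i\pi_i(x_i,y_i)$, where $\pi_i$ is a coupling of $\mu_i$ and $\nu_i$ whose two bits differ with probability at most $1-t+|\alpha_i-\tilde\alpha_i|/2$. Set $\tau_i(x_i,y_i)=\pi_i(x_i,y_i)/\sqrt{\mu_i(x_i)\nu_i(y_i)}\in[0,1]$. If $|\alpha_i|+|\tilde\alpha_i|\le1/2$, all denominators are at least $1/4$, which gives the inequality in (b). Otherwise its right-hand side exceeds $2$.
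\end{proof}

We next need axes that are fixed for a whole block and make the biases $\alpha_i,\tilde\alpha_i$ small. We will choose them from forecasts of the Bloch vectors. Fix a block length $m\ge K^{14}$ and put $\beta=e^{-m/K^7}$.

\begin{defn}[Valid forecast]
A tag is a random vector that equals each coordinate vector of $\mathbb R^3$ with probability $1/(3K)$, and is $0$ otherwise. Let $\psi$ be a pure state on a set $J$ of qubits. A sketch $\xi=(\xi_j)_{j\in J}$ of $\psi$ is generated by drawing independent tags $g_j$. If $g_j=0$, set $\xi_j=0$. Otherwise measure qubit $j$ along $g_j$ and set $\xi_j=\pm3Kg_j$ according to the outcome.

A forecast is a list $p=(p_j)_{j\in J}$ of vectors with $|p_j|\le1$. The triple $(\psi,p,a)$ is valid if $a\le1$ and
\[
\mathbb P\Bigl[\avg_{j\in J}\bigl(2p_j\cdot\xi_j-|p_j|^2\bigr)<a\Bigr]\le\beta .
\]
\end{defn}

The mean of $\xi_j$ is the Bloch vector of qubit $j$. The triple $(\psi,0,0)$ is always valid.

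\begin{lemma}[Updating a forecast]\label{lem:forecast}
Let $(\psi,p,a)$ be valid on $J$ with $|J|\ge2m$, and fix unit vectors $(v_j)_{j\in J}$. Let $\omega$ consist of a uniformly random sequence $j_1,\dots,j_m$ of distinct qubits and independent tags for them. Measure these qubits of $\psi$ in order, using the tag of $j_i$ as the axis if it is nonzero, and $v_{j_i}$ otherwise. Let $x$ be the outcome string, $\psi_x$ the state of the remaining qubits, and $r_i$ the Bloch vector of $j_i$ just before it is measured.

There are $p',a'$, depending on $(\omega,x)$, such that with probability at least $1-4\beta$ the triple $(\psi_x,p',a')$ is valid and
\begin{equation}\label{eq:forecast}
\sum_{i=1}^m|r_i-p_{j_i}|\le\frac{3m}K+\frac{Km}2(a'-a).
\end{equation}
\end{lemma}
\begin{proof}
Measurements on different qubits commute, so we may realize the experiment as follows. Draw tags for all of $J$ and measure every qubit $j$ along its tag, or along $v_j$ if the tag is zero. Call these tags and outcomes the \emph{data}. They determine a sketch $\xi$ of $\psi$. Then draw $j_1,\dots,j_m$ independently of the data.

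Let $\mathcal F_i$ record $j_1,\dots,j_i$ together with their tags and outcomes. Put $J_i=J\setminus\{j_1,\dots,j_{i-1}\}$ and $J'=J_{m+1}$. Given $\mathcal F_{i-1}$, the list $(\xi_j)_{j\in J_i}$ is distributed as a sketch of the conditional state on $J_i$. Let $r_{i,j}$ be the Bloch vector of qubit $j$ in that state. Then
\begin{equation}\label{eq:mean}
\E[\xi_{j_i}\mid\mathcal F_{i-1},j_i]=r_{i,j_i}=r_i .
\end{equation}
Define the scores
\[
f_0(j)=2p_j\cdot\xi_j-|p_j|^2,\qquad f_i(j)=2r_{i,j}\cdot\xi_j-|r_{i,j}|^2\quad(1\le i\le m,\ j\in J_i),
\]
which lie in $[-7K,7K]$. Put $q=\avg_i|r_i|^2$, $D=\avg_i|r_i-p_{j_i}|^2$ and $\eta=K^{-2}$, with averages over $1\le i\le m$. By Eq.~(\ref{eq:azuma}), each of the following inequalities fails with probability at most $\gamma=e^{-m/(392K^6)}$:
\begin{align}
\avg_{j\in J}f_0(j)&\le\avg_if_0(j_i)+\eta,\label{e1}\\
\avg_if_0(j_i)&\le q-D+\eta,\label{e2}\\
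\avg_if_i(j_i)&\ge q-\eta,\label{e3}\\
\avg_i\avg_{j\in J_i}f_i(j)&\ge\avg_if_i(j_i)-\eta,\label{e4}\\
\avg_{j\in J'}f_i(j)&\ge\avg_{j\in J_i}f_i(j)-\eta\qquad(\text{one inequality for each }i).\label{e5}
\end{align}
Indeed, (\ref{e1}) is sampling without replacement, given the data. For (\ref{e2}) and (\ref{e3}), Eq.~(\ref{eq:mean}) shows that the conditional means of the terms are $|r_i|^2-|r_i-p_{j_i}|^2$ and $|r_i|^2$. For (\ref{e4}) and (\ref{e5}), condition instead on all the data and on $j_1,\dots,j_{i-1}$. Then $f_i$ is a fixed function, $j_i$ is uniform in $J_i$, and $J'$ is a uniform subset of $J_i$ of size $|J|-m\ge m$.

Set $p'_j=\avg_ir_{i,j}$ for $j\in J'$, and $a'=q-3\eta\le1$. The score is concave in the forecast, so (\ref{e3})--(\ref{e5}) imply
\[
\avg_{j\in J'}\bigl(2p_j'\cdot\xi_j-|p_j'|^2\bigr)\ge\avg_i\avg_{j\in J'}f_i(j)\ge a' .
\]
This fails with probability at most $(m+2)\gamma\le\beta^2$, since $\gamma\le\beta^3$ for large $K$ and $m/K^7\ge\sqrt m\ge\ln(m+2)$. By Markov's inequality, its conditional failure probability given $\mathcal F_m$ exceeds $\beta$ with probability at most $\beta$. Outside that event, $(\psi_x,p',a')$ is valid.

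Finally, validity of $(\psi,p,a)$ together with (\ref{e1}) and (\ref{e2}) gives $D\le q-a+2\eta=a'-a+5\eta$, except with probability $\beta+2\gamma\le3\beta$. Summing $z\le1/(2K)+Kz^2/2$ over $z=|r_i-p_{j_i}|$ gives (\ref{eq:forecast}).
\end{proof}

A block with large forecast errors thus raises $a$, and $a$ never exceeds $1$. This bounds the total cost of processing all blocks.

\begin{lemma}[Rank-one operators]\label{lem:rankone}
Let $L\ge1$ be an integer and $n\ge K^{4K^2}L$. For any $n$-qubit unit vectors $\psi,\phi$ there is an operator $M$ with
\[
\|M-\kb\psi\phi\|_\infty\le3e^{-L},\qquad\Gamma(M)\le e^{35n/K}.
\]
\end{lemma}
\begin{proof}
Put $m=\lfloor n/K^2\rfloor$, $B=K^2-1$ and $L_b=K^{3b}L$. Since $m\ge K^{4K^2-2}L$, we have $m\ge K^{14}$ and $4\sqrt\beta\le e^{-L_b}$ for $0\le b\le B$. We prove the following claim by downward induction on $b$.

\medskip\noindent\emph{Claim.} If $(\psi,p,a)$ and $(\phi,\tilde p,\tilde a)$ are valid on the same $n-bm$ qubits, then some $M$ satisfies
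\begin{equation}\label{eq:claim}
\|M-\kb\psi\phi\|_\infty\le3e^{-L_b},\qquad
\Gamma(M)\le2^m\exp\Bigl(\frac{30(B-b)m}K+2Km(2-a-\tilde a)\Bigr).
\end{equation}
The lemma is the case $b=0$ with zero forecasts and $a=\tilde a=0$, because $2^me^{34Km}\le e^{35n/K}$.

For $b=B$, at most $m+K^2\le2m$ qubits remain. Take $M=\kb\psi\phi$, whose cost is at most $2^m$ by Lemma~\ref{lem:rules}(b) and Eq.~(\ref{eq:l1}).

\medskip\noindent\emph{Construction.} Let $b<B$, so that at least $2m$ qubits remain. Choose each unit vector $v_j$ orthogonal to both $p_j$ and $\tilde p_j$. Apply Lemma~\ref{lem:forecast} to both triples with these axes and the same $\omega$. A tilde marks quantities belonging to $\phi$. For fixed $\omega$, expand the two states in the measurement basis of the block:
\[
|\psi\rangle=\sum_x\sqrt{\mu(x)}\,|x\rangle|\psi_x\rangle,\qquad|\phi\rangle=\sum_y\sqrt{\nu(y)}\,|y\rangle|\phi_y\rangle .
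\]
Let $G$ be the set of $x$ with $\mu(x)>0$ for which both conclusions of Lemma~\ref{lem:forecast} hold, and define $\tilde G$ likewise. Thus $\E_\omega\mu(G^c)\le4\beta$ and $\E_\omega\nu(\tilde G^c)\le4\beta$.

For $(x,y)\in G\times\tilde G$, let $M_{xy}$ be given by the claim at $b+1$ for $(\psi_x,p',a')$ and $(\phi_y,\tilde p',\tilde a')$. Set $M_{xy}=0$ for other pairs. Take $W_t$ from Lemma~\ref{lem:couple}, and take $c_l,t_l$ from Lemma~\ref{lem:extra} with parameter $L_b$. Define
\begin{equation}\label{eq:M}
M_{\omega,t}=\sum_{x,y}W_t(x,y)\kb xy\otimes M_{xy},\qquad M=\E_\omega\sum_lc_lM_{\omega,t_l}.
\end{equation}

\noindent\emph{Error.} Let $V$ map the basis vector indexed by $x$ to $|x\rangle|\psi_x\rangle$ if $x\in G$, and to zero otherwise. Define $\tilde V$ likewise. Both are contractions. The $(x,y)$ block of $M_{\omega,t}-VW_t\tilde V^\dagger$ has norm at most $3e^{-L_{b+1}}W_t(x,y)$. The norm of a block matrix is at most the norm of any scalar matrix that dominates its block norms entrywise. Hence
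\[
\|M_{\omega,t}-VW_t\tilde V^\dagger\|_\infty\le3e^{-L_{b+1}}\|W_t\|_\infty\le3e^{-L_{b+1}}.
\]
By Lemma~\ref{lem:couple}(a), the operator $\sum_lc_lVW_{t_l}\tilde V^\dagger$ is within $e^{-L_b}$ of $(V\sqrt\mu)(\tilde V\sqrt\nu)^\dagger$. The latter is within $\mu(G^c)^{1/2}+\nu(\tilde G^c)^{1/2}$ of $\kb\psi\phi$. Averaging over $\omega$ and using Jensen's inequality,
\[
\|M-\kb\psi\phi\|_\infty\le3e^{2K^2L_b-K^3L_b}+e^{-L_b}+4\sqrt\beta\le3e^{-L_b}.
\]

\noindent\emph{Cost.} Let $t\ge1-1/K$. Apply Lemma~\ref{lem:rules}(c) to the qubits $j_1,\dots,j_m$ in turn. The factorization in Lemma~\ref{lem:couple}(b), whose diagonal factors are at most $1$, gives
\[
\Gamma(M_{\omega,t})\le\max_{x,y}\ \Gamma(M_{xy})\prod_{i=1}^m\bigl(1+\tau_i(+,-)+\tau_i(-,+)\bigr).
\]
Only pairs in $G\times\tilde G$ contribute. Every factor in the product is at most $3$. If $j_i$ has tag zero, then
\[
|\alpha_i|=|v_{j_i}\cdot r_i|=|v_{j_i}\cdot(r_i-p_{j_i})|\le|r_i-p_{j_i}|,
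\]
and similarly for $\tilde\alpha_i$. Its factor is then at most $\exp(4/K+4|r_i-p_{j_i}|+4|\tilde r_i-\tilde p_{j_i}|)$. Let $N(\omega)$ count the nonzero tags. By Eq.~(\ref{eq:forecast}), the product is at most
\[
3^{N(\omega)}\exp\Bigl(\frac{28m}K+2Km(a'+\tilde a'-a-\tilde a)\Bigr).
\]
When we multiply by the inductive bound on $\Gamma(M_{xy})$, the numbers $a',\tilde a'$ cancel. Therefore
\begin{equation}\label{eq:costt}
\Gamma(M_{\omega,t})\le3^{N(\omega)}\,2^m\exp\Bigl(\frac{(30(B-b)-2)m}K+2Km(2-a-\tilde a)\Bigr).
\end{equation}

It remains to pay for the average over $\omega$ and for the coefficients $c_l$. For this we use some slack in the last estimate. The proof of Lemma~\ref{lem:couple}(b) holds for each $t$ separately, so the factors above contribute $e^{4(1-t)m}$, which we bounded by $e^{4m/K}$. The points constructed in Appendix~\ref{app:extra} satisfy $1-t_l\le3/(4K)$, by Eq.~(\ref{eq:tl}). For these points, (\ref{eq:costt}) holds with an extra factor $e^{-m/K}$ on the right. Moreover,
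\[
\sum_l|c_l|\le e^{2K^2L_b}\le e^{m/K},\qquad\E_\omega3^{N(\omega)}=(1+2/K)^m\le e^{2m/K},
\]
where the first bound uses $2K^3L_b\le2K^{3K^2}L\le m$. Lemma~\ref{lem:rules}(a), applied to Eq.~(\ref{eq:M}), now gives the cost in (\ref{eq:claim}).
\end{proof}

The main result follows by applying Lemma~\ref{lem:rankone} to the eigenvectors of $O$.

\begin{theorem}[Adaptive operator shadow]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $O=\sum_ih_iP_i$ be a known $n$-qubit observable, let $\epsilon>0$ and $0<\delta<1/2$, and suppose that $s=n/\ln(2+\|O\|_F/\epsilon)\ge16$. Then adaptive single-qubit measurements on
\[
\mathcal O\left(\min\left\{\frac{\|h\|_1^2}{\epsilon^2},\ \exp\left(Cn\sqrt{\frac{\ln\ln s}{\ln s}}\right)\right\}\ln\frac1\delta\right)
\]
copies of an arbitrary state $\rho$ estimate $\Tr[O\rho]$ to additive error $\epsilon$ with probability at least $1-\delta$.
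\end{theorem}
\begin{proof}
Suppose that $\|M-O\|_\infty\le\epsilon/2$. By Hoeffding's inequality, it suffices to average the real parts of $\mathcal O((1+\Gamma(M)^2/\epsilon^2)\ln(1/\delta))$ independent runs of an estimator for $M$. The choice $M=O$ gives the first bound, except that we output $0$ if $\|h\|_1\le\epsilon$. For the second bound we find $M$ with
\begin{equation}\label{eq:final}
\|M-O\|_\infty\le\frac\epsilon2,\qquad\frac{\Gamma(M)^2}{\epsilon^2}\le\exp\left(Cn\sqrt{\frac{\ln\ln s}{\ln s}}\right).
\end{equation}

Put $R=2+\|O\|_F/\epsilon$. If $s$ is below a fixed constant, take $M=O$. Equation~(\ref{eq:l1}) gives $\Gamma(O)^2/\epsilon^2\le2^nR^2\le e^n$, which is enough for large $C$.

Otherwise, let $K\ge K_0$ be the largest integer with $K^{4K^2}\le s/10$, so that $K=\Theta(\sqrt{\ln s/\ln\ln s})$. Set $L=\lceil\ln(48R^2)\rceil\le10\ln R$. Then $n\ge K^{4K^2}L$. Write $O=\sum_k\lambda_k\kb{\psi_k}{\psi_k}$ in an eigenbasis, and let $S=\{k:|\lambda_k|>\epsilon/4\}$. We have
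\[
\sum_{k\in S}|\lambda_k|\le4\|O\|_F^2/\epsilon\le4R^2\epsilon .
\]
Let $M_k$ approximate $\kb{\psi_k}{\psi_k}$ as in Lemma~\ref{lem:rankone}, and set $M=\sum_{k\in S}\lambda_kM_k$. Then
\[
\|M-O\|_\infty\le\frac\epsilon4+12R^2\epsilon e^{-L}\le\frac\epsilon2,\qquad
\frac{\Gamma(M)}\epsilon\le4R^2e^{35n/K}\le e^{L+35n/K}\le e^{36n/K}.
\]
This proves (\ref{eq:final}).
\end{proof}

\subsection{Explicit form of the estimator}

Unrolling the proof gives the following procedure for one copy of $\rho$. The two triples are classical data computed from $O$, and no sketch of $\rho$ is ever taken. Each random choice uses the probabilities and the importance weight of Lemma~\ref{lem:rules}(a), with the cost bounds that the sampling rules assign to the subtrees of the recursion.

\begin{enumerate}
\item Sample an eigenvector $\psi_k$ with $k\in S$, and set both triples to $(\psi_k,0,0)$.
\item Repeat the following steps $B$ times.
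\begin{enumerate}
\item Choose axes orthogonal to the two forecasts, and sample $(\omega,l)$ in Eq.~(\ref{eq:M}).
\item For each qubit of the block, sample the diagonal part or one of the two off-diagonal terms. In the diagonal case, measure along the axis given by $\omega$ and set $x_i=y_i$ to the outcome. Otherwise record the chosen $(x_i,y_i)$ and measure one of the two Hermitian parts of $\kb{x_i}{y_i}$.
\item Output $0$ if $(x,y)\notin G\times\tilde G$. Otherwise update both triples.
\end{enumerate}
\item Apply $\ell_1$ sampling to the remaining rank-one operator. Output the result multiplied by all accumulated weights and off-diagonal measurement values.
\end{enumerate}

The recursion tree is exponentially large, and we claim no efficient classical running time.

\subsection{Generalization to linear combinations of local observables}

As in Ref.~\cite{GPR}, a $k$-local observable is one supported on a set of $k$ qubits.

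\begin{corollary}[Linear combinations]\label{cor:lin}
Let $A=\sum_iw_iO_i$ with real $w_i$. Suppose that each $O_i$ is $k$-local and has Frobenius norm at most $1$ as a $k$-qubit operator. If $\|w\|_1/\epsilon\le2^{o(k)}$, then $2^{o(k)}$ copies suffice to estimate $\Tr[A\rho]$ to error $\epsilon$ with constant success probability, whatever the number of terms and qubits.
\end{corollary}
\begin{proof}
Apply Eq.~(\ref{eq:final}) to each $O_i$ on its $k$ qubits with accuracy $\epsilon/\|w\|_1$, obtaining $M_i$. Then $\sum_iw_iM_i$ is within $\epsilon/2$ of $A$ and has cost at most $2^{o(k)}\epsilon$.
\end{proof}

For this class, the worst-case bound of Ref.~\cite{GPR} is $\mathcal O(2^k\|w\|_1^2/\epsilon^2)$.

\section{Comparison with $\ell_1$ sampling and classical shadows}\label{sec:compare}

Table~\ref{tab} lists the worst-case bounds for rank-one projectors at inverse-polynomial error. More generally, for every $c>0$ there is a $c'>0$ such that Theorem~\ref{thm:main} uses $\mathcal O(2^{cn})$ copies whenever $\|O\|_F/\epsilon\le2^{c'n}$. At still higher precision we claim no gain over the earlier bounds.

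\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Method & Measurements & Sample complexity\\
\hline\hline
Importance sampling \cite{FL,GPR} & Pauli & $\mathcal O(2^n/\epsilon^2)$\\
\hline
Classical shadow \cite{ADLY} & Pauli & $o(2^{0.9675n})/\epsilon^2$\\
\hline
Classical shadow \cite{Senge} & Pauli & $\mathcal O(2^{0.7716n}/\epsilon^2)$\\
\hline
This work & Adaptive single-qubit & $\exp(\mathcal O(n\sqrt{\log\log n/\log n}))$\\
\hline
\end{tabular}
\caption{Comparison for an arbitrary rank-one projector and $\epsilon\ge1/\mathrm{poly}(n)$.}\label{tab}
\end{table}

No improved analysis of the first three methods can reach $2^{o(n)}$, for two separate reasons.

First, adaptivity within a copy is necessary. By Ref.~\cite[Theorem 2]{GHO}, there are a pure state and a mixed state with fidelity $2^{-\Omega(n)}$ that take $2^{\Omega(n)}$ copies to distinguish if each copy is measured in a product basis chosen beforehand.

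Second, the axes $X,Y,Z$ are insufficient even with adaptivity. Exponential lower bounds for these axes are reported in Ref.~\cite{Senge}, and a short example shows the obstruction. Let $|u_0\rangle,|u_1\rangle$ be the eigenvectors of $X+Y+Z$, and consider the orthogonal states $(|u_0\rangle^{\otimes n}\pm|u_1\rangle^{\otimes n})/\sqrt2$. Every single-qubit Pauli eigenvector $v$ has $|\langle v|u_0\rangle\langle u_1|v\rangle|=6^{-1/2}$. The two outcome distributions on one copy are therefore within total variation distance $2^n6^{-n/2}=(2/3)^{n/2}$.

\section{Application to fidelity estimation}

The fidelity of $\rho$ with a pure target $\psi$ is $\langle\psi|\rho|\psi\rangle$. Since $\|\kb\psi\psi\|_F=1$, Theorem~\ref{thm:main} applies with no assumption on either state.

\begin{corollary}[Fidelity estimation]
For every pure $n$-qubit target and every $\epsilon\ge2^{-o(n)}$, adaptive single-qubit measurements on $2^{o(n)}$ copies estimate the fidelity to error $\epsilon$ with probability at least $2/3$. For $\epsilon\ge2^{-n^{0.99}}$, the number of copies is $\exp(\mathcal O(n\sqrt{\log\log n/\log n}))$.
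\end{corollary}

The range $\epsilon\ge2^{-o(n)}$ is the largest possible, because $\Omega(1/\epsilon^2)$ copies are needed even with unrestricted measurements. Certification of any pure state takes only $\mathcal O(n/\epsilon)$ copies \cite{GHO}, so one might hope for a polynomial bound here too. The following theorem, proved in Appendix~\ref{app:lower}, rules this out.

\begin{theorem}[Lower bound]\label{thm:lower}
For all sufficiently large $n$ and all integers $3\le k\le n/4$, there is a pure $n$-qubit target for which adaptive single-qubit measurements need
\[
\Omega\left(\frac{2^k}n\binom nk^{1/2}\right)
\]
copies to estimate the fidelity to error $4^{-k}/10$ with probability at least $2/3$. In particular, error $1/n$ requires $n^{\Omega(\log n)}$ copies.
\end{theorem}

\section{Conclusion}

Adaptive single-qubit measurements estimate every observable with $\|O\|_F/\epsilon\le2^{o(n)}$ from subexponentially many copies. For fidelity estimation at error $1/n$, the worst-case sample complexity is therefore subexponential but not polynomial. The improvement is asymptotic: the constants are very large, and we expect no gain at sizes that can be simulated. The slow rate comes from the growth of the accuracy parameter $L_b$ by a factor $K^3$ in each of about $K^2$ blocks. It remains open to narrow the gap between Theorems~\ref{thm:main} and~\ref{thm:lower}, and to reduce the classical computation.

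\appendix

\section{Proof of Lemma \ref{lem:extra}}\label{app:extra}

Put $d=K^2L$, $\theta=1/(2K^3L)$ and $z_k=e^{-\theta k}$. Let $T_d$ be the Chebyshev polynomial of degree $d$. Define $c_l$ by
\[
Q(z)=\frac{T_d(z/z_L)}{T_d(1/z_L)}\prod_{j=1}^L\frac{z-z_j}{1-z_j}=\sum_{l=0}^{d+L}c_lz^l,
\]
and set $t_l=e^{-\theta l}$. Then
\begin{equation}\label{eq:tl}
0\le1-t_l\le\theta(d+L)=\frac{K^2+1}{2K^3}\le\frac3{4K}.
\end{equation}
Also $\sum_lc_lt_l^k=Q(z_k)$, which equals $1$ for $k=0$ and vanishes for $1\le k\le L$.

For $j\le L$ we have $1-z_j\ge\theta j/2$, and so
\[
\prod_{j=1}^L(1-z_j)^{-1}\le\frac{(2/\theta)^L}{L!}\le(4eK^3)^L .
\]
Since $1/z_L\ge1+1/(2K^3)$, the inequality $T_d(z)\ge\frac12(z+\sqrt{z^2-1})^d$ for $z\ge1$ gives
\[
T_d(1/z_L)\ge\tfrac12(1+K^{-3/2})^{K^2L}\ge2^{\sqrt KL-1}.
\]
For $k>L$ we have $|T_d(z_k/z_L)|\le1$ and $|z_k-z_j|\le1$. Hence $|Q(z_k)|\le2(4eK^32^{-\sqrt K})^L\le e^{-L}$ for $K\ge K_0$.

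The recurrence $T_{j+1}=2zT_j-T_{j-1}$ shows that the coefficients of $T_d$ have $\ell_1$ norm at most $3^d$. This norm is submultiplicative, and we have $1/z_L\le2$ and $T_d(1/z_L)\ge1$. Therefore $\sum_l|c_l|\le6^{K^2L}(8eK^3)^L\le e^{2K^2L}$ for $K\ge K_0$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $\psi=g/\|g\|$, where $g$ is a standard complex Gaussian vector in dimension $2^n$. Let $\mathcal E_w$ be the channel that applies a uniformly random Pauli string of weight $w$. Write
\[
(1-t)(1-3t)^k=\sum_wb_wt^w .
\]
Then $b_0=1$, $\sum_wb_w=0$ and $\sum_w|b_w|=2\cdot4^k$. We can therefore define states
\[
\sigma_\pm=4^{-k}\sum_{w:\,\pm b_w>0}|b_w|\,\mathcal E_w(\kb\psi\psi),\qquad\rho_\pm=\tfrac12\bigl(\sigma_\pm+2^{-n}I\bigr).
\]

\emph{The fidelities differ.} We have $\langle\psi|\sigma_+|\psi\rangle\ge4^{-k}$. Every nonidentity Pauli string has $\E|\langle\psi|P|\psi\rangle|^2=1/(2^n+1)$, so $\E\langle\psi|\sigma_-|\psi\rangle\le2^{-n}\le4^{-k}2^{-n/2}$. By Markov's inequality, with probability $1-o(1)$ the fidelities of $\rho_+$ and $\rho_-$ differ by at least $4^{-k}/4$. An estimate with error $4^{-k}/10$ then distinguishes them.

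\emph{The outcome probabilities are close.} For a product unit vector $v$, let $U_f$ be the uniform mixture of the $\binom nf$ states obtained by replacing $f$ factors of $v$ with their orthogonal states. On average, a uniformly random nonidentity Pauli keeps a pure qubit state with weight $1/3$ and flips it with weight $2/3$. Thus the weight of $U_f$ in $\mathcal E_w(\kb vv)$ is the coefficient of $z^f$ in $((1+2z)/3)^w$. Substituting $t=(1+2z)/3$ turns our polynomial into $\frac23(1-z)(-2z)^k$. Since each $\mathcal E_w$ is self-adjoint,
\begin{equation}\label{eq:diff}
\bigl|\langle v|(\rho_+-\rho_-)|v\rangle\bigr|=\tfrac13\,2^{-k}\,\bigl|\langle\psi|(U_k-U_{k+1})|\psi\rangle\bigr|.
\end{equation}

Put $\zeta=C_1n\binom nk^{-1/2}$ for a large constant $C_1$. As $k\ge3$, we have $\zeta\le1$ for large $n$. For fixed $v$ and $f\in\{k,k+1\}$, the number $\langle g|U_f|g\rangle$ is an average of at least $\binom nk$ independent exponential variables of mean $1$. By Bernstein's inequality, it lies within $\zeta$ of $1$ except with probability $2e^{-C_1^2n^2/8}$.

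Choose an $8^{-n}$-net for each factor of $v$. This gives $e^{\mathcal O(n^2)}$ product vectors, and a union bound covers them all when $C_1$ is large. Moving $v$ to a nearest net point changes $U_f$ by $\mathcal O(n8^{-n})$ in spectral norm. With probability $1-o(1)$ we also have $2^{n-1}\le\|g\|^2\le2^{n+1}$, so this move changes $\langle g|U_f|g\rangle$ by $o(\zeta)$.

Fix a $\psi$ with all the above properties. The right-hand side of (\ref{eq:diff}) is then $\mathcal O(2^{-k-n}\zeta)$ for every product vector $v$. Since $\langle v|\rho_\pm|v\rangle\ge2^{-n-1}$,
\[
\frac{\langle v|\rho_+|v\rangle}{\langle v|\rho_-|v\rangle}\le1+\mathcal O(2^{-k}\zeta).
\]

We may assume that an algorithm on $N$ copies measures every qubit. For fixed private randomness, the probability of a complete transcript is $\prod_{i=1}^N\langle v^{(i)}|\rho_\pm|v^{(i)}\rangle$, where the product vectors $v^{(i)}$ are determined by the transcript. Every event is therefore at most $\exp(\mathcal O(N2^{-k}\zeta))$ times as likely under $\rho_+$ as under $\rho_-$. Success probability $2/3$ requires this ratio to be at least $2$, so $N=\Omega(2^k/\zeta)$. Taking $k=\lfloor\log_4(n/10)\rfloor$ gives the last statement of the theorem. \qed

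\end{document}
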